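\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathbb E}
\newcommand{\cc}{\mathfrak c}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M_n}
\newcommand{\hm}{\widehat m}
\newcommand{\hs}{\widehat s}
\newcommand{\crit}{\operatorname{crit}}
\begin{document}
\title[The overfitting required for histogram selection]{The Overfitting Required for Histogram Selection in Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{PCO method; Regular histograms; Oracle inequality; Regression model.}

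\begin{abstract}
For the model $Y=b(X)+\sigma(X)\varepsilon$ with design density $f$, we determine how fine the overfitting estimator must be for the PCO method to select an anisotropic regular histogram of $bf$ as well as an oracle. If the candidates have at most $M$ bins per axis and the overfitting histogram has $N\ge M$, the worst-case ratio of the risk to the oracle risk has exact order $1+nM/N^2$, and it tends to $1$ if and only if $N/\sqrt{nM}\to\infty$. The upper bound is an oracle inequality without the usual bias term of the overfitting estimator. The choice $M=N=\lfloor n^{1/d}\rfloor$ of Halconruy and Marie (2020) loses a factor $n^{1-1/d}$. On a fixed piecewise Lipschitz function with $p_1\times\dots\times p_d$ blocks in generic position, it loses a power of $n$ exactly when $1/p_1+\dots+1/p_d>1$.
\end{abstract}
\maketitle
\tableofcontents
\noindent\textbf{MSC2010:} 62G05; 62G08.

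\section{Introduction}
Consider an i.i.d.\ sample $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge3$, with values in $[0,1[^d\times\mathbb R$, where $X_1$ has a density $f$. Given a Borel function $\ell:\mathbb R\to\mathbb R$, the target is
\[
s(x):=\E(\ell(Y_1)|X_1=x)f(x).
\]
For $m\in(\mathbb N^*)^d$, the regular histogram with $m_q$ bins along the $q$-th axis is
\[
\hs_m(x):=\frac1n\sum_{i=1}^nK_m(X_i,x)\ell(Y_i),\quad\text{where}\quad
K_m(x',x):=\prod_{q=1}^dm_q\mathbf 1_{\lfloor m_qx_q\rfloor=\lfloor m_qx'_q\rfloor}.
\]
It has $D_m:=m_1\cdots m_d$ cells. Three choices of $\ell$ are standard.
\begin{itemize}
\item If $\ell=1$, then $s=f$.
\item If $Y_i=b(X_i)+\sigma(X_i)\varepsilon_i$, with $\varepsilon_i$ centered, of variance $1$ and independent of $X_i$, and if $\ell=\mathrm{Id}_{\mathbb R}$, then $s=bf$.
\item In the same model with $b=0$, if $\ell(y)=y^2$, then $s=\sigma^2f$.
\end{itemize}
Let $M$ and $N$ be integers such that $1\le M\le\min(n,N)$. The candidates are indexed by
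\[
\M:=\{m\in\{1,\dots,M\}^d:D_m\le n\},
\]
and the \emph{overfitting proposal} is $K_0:=K_{(N,\dots,N)}$, with associated histogram $\hs_0$. The PCO (Penalized Comparison to Overfitting) method selects a minimizer $\hm$ over $\M$ of
\begin{equation}\label{criterion}
\crit(m):=\|\hs_m-\hs_0\|_2^2+\frac2{n^2}\sum_{i=1}^n\langle K_m(X_i,.),K_0(X_i,.)\rangle_2\,\ell(Y_i)^2.
\end{equation}
When $N=M$ and $M^d\le n$, this is the procedure of Halconruy and Marie \cite{HM20} for the regular histograms basis.

\medskip
The PCO method is due to Lacour, Massart and Rivoirard \cite{LMR17}. It was studied for multivariate densities by Varet et al.\ \cite{VLMR}, adapted to regression by Comte and Marie \cite{CM21}, and extended in \cite{HM20} to kernels in the sense of Lerasle et al.\ \cite{LMRB16}. The oracle inequalities of \cite{LMR17,VLMR,CM21,HM20} all contain the squared bias of the overfitting estimator. For projections on nested spaces this term is harmless, because the largest space has the smallest bias. In that case PCO is a penalized least squares rule, as pointed out by Hoang, Nguyen and Nguyen \cite{HNN}, who obtain a risk bound without this term.

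The framework of \cite{HM20} has two particular features. It admits non-nested spaces, with regular histograms as the main example, and it defines $K_0$ as the candidate with the largest diagonal. But the finest histogram need not be the least biased one. So, does it overfit enough, and if not, how fine should $K_0$ be? To our knowledge, this question has not been studied. Only the limit $N=\infty$ is well understood: there, (\ref{criterion}) is, up to an additive constant and a factor $(n-1)/n$ in the cross term, the cross-validation criterion of Rudemo \cite{RUDEMO82}. See Celisse \cite{CELISSE14} and Arlot and Lerasle \cite{AL16} for oracle inequalities for cross-validation in density estimation.

\medskip
We show that the answer is governed by
\[
\Lambda_n:=\frac{nM}{N^2}.
\]
In the worst case, the risk of $\hs_{\hm}$ exceeds the oracle risk by a factor of exact order $1+\Lambda_n$, and this factor tends to $1$ if and only if $\Lambda_n\to0$. The critical resolution is therefore the geometric mean $\sqrt{nM}$. The choice $N=M\le n^{1/d}$ is far below it when $d\ge2$, and the resulting loss already occurs for fixed functions as simple as the indicator of a half-plane. On the other hand, the known form of the oracle inequality certifies asymptotic optimality only when $N/n\to\infty$. Our improvement relies on an arithmetic fact: two regular grids can share many points, but they have few points which are close without being equal.

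\medskip
Section \ref{section_risk} provides the oracle inequality. Section \ref{section_proposal} gives the matching lower bound and the exact rate of PCO on piecewise Lipschitz functions. The proofs are in the appendices.

\section{Risk bound}\label{section_risk}
Throughout the paper, $v:=\E(\ell(Y_1)^2)$ and the following assumption is in force.

\begin{assumption}\label{assumption_law}
There exist $\alpha>0$ and $\mathfrak m\ge1$ such that $\|f\|_\infty$, $\|s\|_\infty$, $\E(\exp(\alpha|\ell(Y_1)|))$ and $1/v$ are at most $\mathfrak m$.
\end{assumption}

\noindent\textbf{Notation.} Unless otherwise stated, $\cc,\cc_1,\cc_2,\dots$ are positive constants depending only on $(d,\alpha,\mathfrak m)$, and $\cc$ may change from line to line. Let $P_m$ be the orthogonal projection of $\mathbb L^2([0,1[^d)$ with kernel $K_m$, and let $\mathcal S_m$ be its range. We set
\[
s_m:=P_ms,\quad P_0:=P_{(N,\dots,N)},\quad s_0:=P_0s,\quad Q:=\mathrm{Id}-P_0,\quad|m|_\infty:=\max_qm_q,
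\]
and
\[
\rho(m):=\|s_m-s\|_2^2+\frac{vD_m}n,\qquad O_n:=\min_{m\in\M}\rho(m),\qquad R_n:=\E(\|\hs_{\hm}-s\|_2^2).
\]
Since $\E(\|\hs_m-s\|_2^2)=\rho(m)-\|s_m\|_2^2/n$, the \emph{oracle risk} $O_n$ exceeds the smallest risk of a candidate by at most $\|s\|_2^2/n$.

\medskip
We first record the usual bound. For $N=M\le n^{1/d}$, its right-hand side is \cite[Theorem 3.2]{HM20}. No upper limit on $N$ is actually needed.

\begin{proposition}\label{usual_bound}
Under Assumption \ref{assumption_law}, for every $\vartheta\in]0,1[$,
\[
(1-\vartheta)O_n-\cc\frac{\log(n)^5}{\vartheta n}\le R_n\le(1+\vartheta)O_n+\frac\cc\vartheta\left(\|s_0-s\|_2^2+\frac{\log(n)^5}n\right).
\]
\end{proposition}

\noindent
The bias term appears because, up to an additive constant, $\crit(m)$ estimates
\begin{equation}\label{Gamma}
\Gamma(m):=\|s_m-s_0\|_2^2+\frac{vD_m}n=\rho(m)+\|Qs\|_2^2-2\langle s-s_m,Qs\rangle_2
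\end{equation}
instead of $\rho(m)$. Proposition \ref{usual_bound} amounts to applying Cauchy--Schwarz's inequality to the last scalar product. However, only the increments of this scalar product in $m$ matter, and the next proposition gives a better bound on them.

\begin{proposition}\label{key}
Consider $m,m'\in\{1,\dots,M\}^d$, two functions $g\in\mathcal S_m$ and $g'\in\mathcal S_{m'}$ bounded by $B$, and $u:=g-g'$. The following holds with a constant $\cc$ depending only on $d$.
\begin{enumerate}
\item $\|QP_m\|_{\rm op}^2=\|P_mQ\|_{\rm op}^2\le d|m|_\infty/N$.
\item $|\langle u,Qg'\rangle_2|\le\cc BN^{-1}\sqrt{M|m'|_\infty}\,\|u\|_2$.
\item Set $\tau:=BN^{-1}\sqrt{M\max(|m|_\infty,|m'|_\infty)}$. For every $\lambda\in]0,1]$ and every $\varphi$ bounded by $2B$,
\[
|\langle u,Q\varphi\rangle_2|\le\cc\left(\tau^2+\tau\sqrt{\log(e+1/\lambda)}\,\|u\|_2+\sqrt\lambda\,\|u\|_2\|\varphi\|_2\right).
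\]
\end{enumerate}
\end{proposition}

\noindent
Statement (2) gains a factor $\sqrt{M/N}$ over Cauchy--Schwarz's inequality combined with (1). This is not a consequence of a small angle between $\mathcal S_m+\mathcal S_{m'}$ and the range of $P_0$, since that sum may contain indicators of slabs of width of order $M^{-2}$. We can now state the main result of this section.

\begin{theorem}\label{upper_bound}
Under Assumption \ref{assumption_law}, for every $\vartheta\in]0,1[$,
\[
R_n\le\left(1+\vartheta+\cc\sqrt{\Lambda_n\log(e+1/\Lambda_n)}+\cc\Lambda_n\right)O_n+\cc\frac{\log(n)^5}{\vartheta n}.
\]
\end{theorem}

\begin{remark}
Theorem \ref{upper_bound} cannot be obtained by bounding the bias term of Proposition \ref{usual_bound}. If $s(x)=(-1)^{\lfloor kx_1\rfloor}$, where $k\le M$ does not divide $N$, then $\|s_0-s\|_2^2/O_n\ge n/(2vN)$ by Equality (\ref{stripes}) below. So, when $\sqrt{nM}\ll N\ll n$, PCO is asymptotically optimal although the squared bias of the overfitting estimator can be much larger than the oracle risk.
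\end{remark}

\section{Choice of the overfitting proposal}\label{section_proposal}
This section shows that the factor in Theorem \ref{upper_bound} is a property of the procedure. The \emph{Gaussian model} is $Y_i=b(X_i)+\varepsilon_i$, with $X_i$ uniform on $[0,1[^d$, $\varepsilon_i$ standard Gaussian and independent of $X_i$, and $\ell=\mathrm{Id}_{\mathbb R}$. In this model, $s=b$ and $v=1+\|b\|_2^2$.

\begin{theorem}\label{lower_bound}
There exist $n_0,\cc_1,\cc_2>0$, depending only on $d$, with the following property. If $n\ge n_0$, $M\ge\log(n)^2$ and $\Lambda_nM\ge\cc_1\log(n)^5$, then there is a function $b$, bounded by $5/4$, such that in the Gaussian model
\[
O_n\ge\cc_2\frac Mn\quad\text{and}\quad R_n\ge\left(1+\cc_2\sqrt{\Lambda_n}+\cc_2\Lambda_n\right)O_n.
\]
\end{theorem}

\begin{corollary}\label{price}
Fix $\alpha=1$ and $\mathfrak m\ge12$, and consider
\[
\mathfrak p_n:=\sup\frac{R_n}{O_n+\log(n)^6/n},
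\]
the supremum being taken over the distributions fulfilling Assumption \ref{assumption_law}. If $M/\log(n)^6\to\infty$, then
\[
\mathfrak p_n\asymp1+\frac{nM}{N^2},\qquad\text{and}\qquad\mathfrak p_n\to1\iff\frac N{\sqrt{nM}}\to\infty.
\]
\end{corollary}

\noindent
Indeed, the upper bounds follow from Theorem \ref{upper_bound} with $\vartheta=\log(n)^{-1/2}$. Theorem \ref{lower_bound} applies along any subsequence on which $\Lambda_n$ is bounded away from $0$. Finally, $\liminf\mathfrak p_n\ge1$ by Proposition \ref{usual_bound} for $b(x)=x_1$, because in this case $O_n\ge\min_k\{1/(12k^2)+k/n\}\ge n^{-2/3}/12$.

\begin{remark}
Take $M=\lfloor n^{1/d}\rfloor$. With $N=M$, the factor $\mathfrak p_n$ has order $n^{1-1/d}$. It is bounded only for $d=1$, and even then it does not tend to $1$. Asymptotic optimality is restored exactly when $N\gg n^{(d+1)/(2d)}$. Such a proposal has $\|K_0(x,.)\|_2^2=N^d\gg n$, so it lies outside \cite[Assumption 2.1]{HM20}. Its $N^d$ cells never have to be stored, since the scalar products $\langle K_m(X_i,.),K_0(X_j,.)\rangle_2$ are products of $d$ explicit factors.

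When $\Lambda_n\to0$, the second order terms of Theorems \ref{upper_bound} and \ref{lower_bound} differ by a factor $\sqrt{\log(1/\Lambda_n)}$. We do not close this gap.
\end{remark}

\noindent
The function of Theorem \ref{lower_bound} depends on $n$. For $d\ge2$ and $M=N=\lfloor n^{1/d}\rfloor$, a single function already produces the factor $n^{1-1/d}$.

\begin{proposition}\label{five}
In the Gaussian model with $b(x)=(-1)^{\lfloor5x_1\rfloor}$, assume that $5<M=N\le\sqrt n$ and that $5$ does not divide $N$. For $n$ large enough, $O_n\le10/n$ and $R_n\ge1/(8N)$.
\end{proposition}

\noindent
This function jumps at rational points. Let us finally determine what happens when the jumps are in generic position. Fix $p_1,\dots,p_d\in\mathbb N^*$ such that $I:=\{q:p_q\ge2\}$ is not empty. For $q\in I$, consider knots $0<a_{q,1}<\dots<a_{q,p_q-1}<1$. The hyperplanes $\{x_q=a_{q,j}\}$ cut the cube into $p_1\times\dots\times p_d$ blocks.

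\begin{assumption}\label{assumption_blocks}
The function $s$ depends only on $(x_q)_{q\in I}$ and is Lipschitz on each block. Its jump $J_{q,j}$ across $\{x_q=a_{q,j}\}$, which is a function of the other variables, satisfies $w_{q,j}:=\|J_{q,j}\|_2^2>0$ for every $(q,j)$.
\end{assumption}

\noindent
Let $\pi$ be any absolutely continuous probability measure on the set of knots $a=(a_{q,j})$. To each $a$ is attached, measurably, a distribution of $(X_1,Y_1)$ which does not depend on $n$ and fulfills Assumptions \ref{assumption_law} and \ref{assumption_blocks}, with constants that may depend on $a$. Then $O_n$ and $R_n$ are functions of $a$. We write $A_n\asymp_\pi B_n$ when $A_n/B_n$ and $B_n/A_n$ are bounded in $\pi$-probability.

\begin{theorem}\label{generic}
Assume that $M\to\infty$, and consider
\[
\chi:=\sum_{q=1}^d\frac1{p_q},\qquad\overline p:=\max_qp_q,\qquad T_n:=\min\left(n^{1/(d+1-\chi)},M^{\overline p/(\overline p-1)}\right).
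\]
Then
\[
O_n\asymp_\pi\frac1{T_n}\quad\text{and}\quad R_n\asymp_\pi\frac1{T_n}+\frac1N.
\]
Moreover, if $N/T_n\to\infty$, then $R_n/O_n\to1$ in $\pi$-probability.
\end{theorem}

\noindent
The order of $O_n$ reflects the size of the smallest denominator of a rational point near $a$, a subject on which we refer to Marklof \cite{MARKLOF}. The term $1/N$ has another origin: the criterion rewards histograms that jump at the points of the $N$-grid nearest to the knots, instead of at the knots themselves. Substituting $M=N=\lfloor n^{1/d}\rfloor$ gives the following trichotomy.

\begin{corollary}\label{trichotomy}
Assume that $M=N=\lfloor n^{1/d}\rfloor$.
\begin{enumerate}
\item If $\chi<1$, then $R_n/O_n\to1$ in $\pi$-probability.
\item If $\chi=1$, then $R_n\asymp_\pi O_n$.
\item If $\chi>1$, then $R_n\asymp_\pi n^{-1/d}$ and $R_n/O_n\asymp_\pi n^\gamma$, where
\[
\gamma=\frac1d\min\left(\frac{\chi-1}{d+1-\chi},\frac1{\overline p-1}\right)>0.
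\]
\end{enumerate}
\end{corollary}

\noindent\textbf{Example.} For the indicator of $\{x_1\ge a\}$ in dimension $2$, the oracle rate is $n^{-2/3}$ and the PCO rate is $n^{-1/2}$. For the indicator of $\prod_q[a_q,1[$ in dimension $d\ge3$, these rates are $n^{-2/(d+2)}$ and $n^{-1/d}$.

\appendix
\section{Details on histograms: proof of Proposition \ref{key}}
For $k\in\mathbb N^*$, let $\G_k:=\{j/k:0<j<k\}$, and let $P_k$ be the projection on the histograms with $k$ bins on $[0,1[$. We write $P_k^q$ when it acts on the $q$-th variable. For $x\in]0,1[$, set $H_x:=\mathbf 1_{[x,1[}$ and $e_{k,x}:=H_x-P_kH_x$. The function $e_{k,x}$ has mean zero and is supported by the bin containing $x$. With $\{.\}$ the fractional part,
\begin{equation}\label{norm_e}
\|e_{k,x}\|_2^2=\frac12\|e_{k,x}\|_1=\frac{\{kx\}(1-\{kx\})}k\le\frac1{4k}.
\end{equation}
If $k\le L$, each of the $L$ bins contains at most one point of $\G_k$. So the functions $e_{L,x}$, $x\in\G_k$, have disjoint supports.

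Consider $g_k(x):=(-1)^{\lfloor kx\rfloor}$, and an integer $L>k$ which is not a multiple of $k$. Set $k':=k/\gcd(k,L)\ge2$. When $j$ runs over $\{0,\dots,k-1\}$, $\{jL/k\}$ takes each value $i/k'$, $0\le i<k'$, exactly $k/k'$ times. Therefore,
\begin{equation}\label{stripes}
\|g_k-P_Lg_k\|_2^2=\frac4L\cdot\frac k{k'}\cdot\frac{k'^2-1}{6k'}=\frac{2k}{3L}\left(1-\frac1{k'^2}\right)\in\left[\frac k{2L},\frac{2k}{3L}\right].
\end{equation}

\subsection{A spacing lemma}
\begin{lemma}\label{spacing}
Consider $k,k'\le M$ and $\G:=\G_k\cup\G_{k'}$. For $x\in\G$, let $\delta_x$ be the distance from $x$ to $(\G\cup\{0,1\})\setminus\{x\}$. Then $\delta_x\ge1/M$ for every $x\in\G_k\cap\G_{k'}$, and
\[
\#\{x\in\G:\delta_x<t\}\le4tkk'\quad\text{for every }t\in]0,1/M].
\]
Consequently, with $\G^*:=\G_{k'}\cup\{x\in\G:\delta_x<1/M\}$, for every $t>0$,
\begin{equation}\label{counts}
\#\{x\in\G^*:\delta_x<t\}\le5tMk'\quad\text{and}\quad\#\{x\in\G:\delta_x<t\}\le4tM\max(k,k').
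\end{equation}
\end{lemma}

\begin{proof}
Two distinct points of the same grid are at distance at least $1/M$, which gives the first claim. For the same reason, if $x=j/k'$ and $\delta_x<t\le1/M$, then $0<|j/k'-i/k|<t$ for some integer $i$. So $jk$ is congruent modulo $k'$ to a nonzero integer $r$ with $|r|<tkk'$. This integer is a multiple of $c:=\gcd(k,k')$. There are at most $2tkk'/c$ such integers, and each one comes from at most $c$ values of $j$. The points of $\G_k$ are counted symmetrically. This proves the second claim, and (\ref{counts}) for $t\le1/M$. For $t>1/M$, use $\#\G^*\le k'+4kk'/M\le5k'$ and $\#\G\le2\max(k,k')$.
\end{proof}

\subsection{Proof of Proposition \ref{key}}
The operator $Q$ is the sum of the mutually orthogonal projections
\[
Q^q:=\Pi^q(\mathrm{Id}-P_N^q),\quad\text{where}\quad\Pi^q:=\prod_{q'<q}P_N^{q'}\quad(q=1,\dots,d).
\]
It is enough to treat one of them. Fix $q$, set $k:=m_q$ and $k':=m'_q$, and use the notation of Lemma \ref{spacing}. We regard functions on the cube as functions of $x_q$ with values in the space $\mathbb H$ of square integrable functions of the other variables. The operator $\Pi^q$ is a contraction of $\mathbb H$. If $[u]_x\in\mathbb H$ is the jump of $u$ at $x$, then
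\begin{equation}\label{jump_expansion}
(\mathrm{Id}-P_N^q)u=\sum_{x\in\G}[u]_x\otimes e_{N,x},
\end{equation}
and the same formula holds for $g$ and $g'$. Set $j_x:=\|[u]_x\|_{\mathbb H}\le4B$. We have $j_x^2\le2\|u(x-)\|_{\mathbb H}^2+2\|u(x+)\|_{\mathbb H}^2$, and the two intervals of $[0,1]\setminus\G$ adjacent to $x$ have length at least $\delta_x$. So,
\begin{equation}\label{energy}
\sum_{x\in\G}\delta_xj_x^2\le4\|u\|_2^2.
\end{equation}
\begin{enumerate}
\item In the same way, $\sum_{x\in\G_k}\|[g]_x\|_{\mathbb H}^2\le4k\|g\|_2^2$. By (\ref{norm_e}) and the disjointness of the supports, $\|Q^qg\|_2^2\le(k/N)\|g\|_2^2$. Summing over $q$ gives the first statement.

\item By (\ref{jump_expansion}),
\[
\langle u,Q^qg'\rangle_2=\sum_{x\in\G_{k'}}\sum_{y\in\G}\langle[u]_y,\Pi^q[g']_x\rangle_{\mathbb H}\langle e_{N,y},e_{N,x}\rangle_2.
\]
Only the pairs $(x,y)$ lying in the same bin of the $N$-grid contribute, and a bin contains at most two points of $\G$.

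On the one hand, if $x\in\G_k\cap\G_{k'}$, then $\delta_x\ge1/M\ge1/N$, so $y=x$. By Cauchy--Schwarz's inequality and (\ref{energy}), these terms contribute at most
\[
\frac{2B}{4N}\sum_{x\in\G_k\cap\G_{k'}}j_x\le\frac BN\sqrt{Mk'}\,\|u\|_2.
\]
On the other hand, if $x\in\G_{k'}\setminus\G_k$, then $g$ does not jump at $x$, so $[g']_x=-[u]_x$. Moreover, either $y=x$ or $\delta_y<1/N$, so $x,y\in\G^*$. Each such term is at most $j_xj_y/(4N)$ in absolute value, and together they contribute at most $(2N)^{-1}\sum_{x\in\G^*}j_x^2$. By (\ref{counts}) and (\ref{energy}),
\[
\sum_{x\in\G^*}j_x^2\le\inf_{t>0}\left\{80B^2tMk'+\frac4t\|u\|_2^2\right\}\le36B\sqrt{Mk'}\,\|u\|_2.
\]
This proves the second statement.

\item Let $\varphi_x$ be the $\mathbb L^2$-norm of $\varphi$ on the slab where the $q$-th variable belongs to the bin of the $N$-grid containing $x$. Then $\varphi_x\le2B/\sqrt N$ and $\sum_{x\in\G}\varphi_x^2\le2\|\varphi\|_2^2$. By (\ref{jump_expansion}),
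\[
|\langle u,Q^q\varphi\rangle_2|\le\frac1{2\sqrt N}\sum_{x\in\G}j_x\varphi_x.
\]
We split this sum into three parts and use (\ref{counts}) and (\ref{energy}). The points with $\delta_x<1/N$ contribute at most $16\tau^2$. The points with $\delta_x\ge1/(\lambda N)$ satisfy $\sum j_x^2\le4\lambda N\|u\|_2^2$, so they contribute at most $\sqrt{2\lambda}\,\|u\|_2\|\varphi\|_2$. For the remaining points, a dyadic decomposition gives
\[
\sum\frac1{\delta_x}\le8M\max(k,k')\lceil\log_2(1/\lambda)\rceil.
\]
So they contribute at most
\[
\frac BN\sum j_x\le\frac{2B}N\|u\|_2\left(\sum\frac1{\delta_x}\right)^{1/2}\le\cc\tau\sqrt{\log(e+1/\lambda)}\,\|u\|_2.
\]
This proves the third statement.\qed
\end{enumerate}

\section{Proofs of risk bounds}
\subsection{Preliminary results}
Consider
\[
\beta:=\|Qs\|_2^2\quad\text{and}\quad\overline\beta:=\max_{m\in\M}\|P_mQs\|_2^2\le\beta.
\]
The next lemma contains all the probabilistic estimates on the sample. Its proof follows the U-statistics argument of \cite{LMR17} and the truncation of \cite{CM21,HM20}. For our purpose, it is important that it is uniform in $N$ and involves $\overline\beta$ instead of $\beta$.

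\begin{lemma}\label{deviations}
Under Assumption \ref{assumption_law}, there exist a number $r_n=\cc\log(n)^5/n$, a random variable $\Delta$ and an event $\Omega_n$ such that
\[
\mathbb P(\Omega_n^c)\le\frac\cc{n^4},\qquad\E(\|\hs_{\hm}-s\|_2^2\mathbf 1_{\Omega_n^c})\le\frac\cc n
\]
and, on $\Omega_n$, for every $m\in\M$ and $\theta\in]0,1]$,
\begin{align}
\big|\|\hs_m-s\|_2^2-\rho(m)\big|&\le\theta\rho(m)+r_n/\theta,\label{dev_loss}\\
|\crit(m)-\Delta-\Gamma(m)|&\le\theta(\rho(m)+\overline\beta)+r_n/\theta.\label{dev_crit}
\end{align}
\end{lemma}

\begin{lemma}\label{selected}
On $\Omega_n$, for every $m\in\M$ and $\theta\in]0,1]$,
\[
\Gamma(\hm)\le(1+\theta)\Gamma(m)+\theta\beta+\frac{30r_n}\theta\quad\text{and}\quad\|\hs_{\hm}-s\|_2\ge\sqrt\beta-\sqrt{\Gamma(\hm)}.
\]
\end{lemma}

\subsubsection{Proof of Lemma \ref{deviations}}
We use the following inequality of Houdr\'e and Reynaud-Bouret \cite{HRB03}; see also \cite[Theorem 3.4.8]{GN15}. Let $\xi_1,\dots,\xi_n$ be i.i.d., and let $h$ be bounded and symmetric, with $\E(h(z,\xi_1))=0$ for every $z$. Set $\mathfrak b^2:=\sup_z\E(h(z,\xi_1)^2)$, and let $\|h\|_{\rm op}$ be the norm of the integral operator with kernel $h$ on $\mathbb L^2(\mathbb P_{\xi_1})$. For a universal constant $\cc$ and every $\lambda>0$, with probability at least $1-6e^{-\lambda}$,
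\begin{equation}\label{HRB}
\Big|\sum_{i\ne j}h(\xi_i,\xi_j)\Big|\le\cc\left(n\mathfrak b\lambda^{1/2}+n\|h\|_{\rm op}\lambda+\sqrt n\,\mathfrak b\lambda^{3/2}+\|h\|_\infty\lambda^2\right).
\end{equation}
Set $Z_i:=\ell(Y_i)$, $\widehat v:=n^{-1}\sum_iZ_i^2$, $A:=1+5\log(n)/\alpha$ and $\lambda:=(d+4)\log(n)$.

\medskip\noindent\textbf{Step 1.} For a symmetric kernel $L$, identified with its integral operator, Hoeffding's decomposition reads
\[
\mathcal Q(L):=\frac1{n^2}\sum_{i\ne j}Z_iZ_jL(X_i,X_j)=\frac{n-1}n\big(\langle s,Ls\rangle_2+2\nu(Ls)\big)+U(L).
\]
Here $\nu(g):=n^{-1}\sum_iZ_ig(X_i)-\langle s,g\rangle_2$, and $n^2U(L)$ is the U-statistic whose kernel $h$ is the totally degenerate part of $zz'L(x,x')$. With $L_m:=(P_mP_0+P_0P_m)/2$,
\[
\|\hs_m\|_2^2=\frac{\widehat vD_m}n+\mathcal Q(P_m)\quad\text{and}\quad\crit(m)=\|\hs_0\|_2^2+\|\hs_m\|_2^2-2\mathcal Q(L_m).
\]
Moreover, $\langle s,(P_m-2L_m)s\rangle_2=\|s_m-s_0\|_2^2-\|s_0\|_2^2$ and $(P_m-2L_m)s=\phi_m-s_0$, where
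\[
\phi_m:=P_mQs+P_0(s-s_m).
\]
Gathering in $\Delta$ the terms which do not depend on $m$, we obtain
\begin{align*}
\crit(m)&=\Delta+\frac{\widehat vD_m}n+\frac{n-1}n\big(\|s_m-s_0\|_2^2+2\nu(\phi_m)\big)+U(P_m)-2U(L_m),\\
\|\hs_m-s\|_2^2&=\|s_m-s\|_2^2+\frac{\widehat vD_m}n+U(P_m)-\frac1n\big(\|s_m\|_2^2+2\nu(s_m)\big).
\end{align*}

\noindent\textbf{Step 2.} Assume first that $|Z_1|\le A$. About $s$, we only use $\|s\|_\infty\le A\|f\|_\infty$ and $\|s\|_2^2\le v\|f\|_\infty$. In particular, $|\nu(s_m)|\le\cc A^2$ and $\|\phi_m\|_\infty\le\cc A$.

Whatever $N$ is, the kernels of $P_m$ and $L_m$ take their values in $[0,D_m]$ and have integral $1$ in each variable. So, in both cases, $\|h\|_\infty\le4A^2D_m$, $\mathfrak b^2\le\cc A^4D_m$ and, by Schur's test, $\|h\|_{\rm op}\le A^2\|f\|_\infty$. We apply (\ref{HRB}), Hoeffding's inequality to $\widehat v$, and Bernstein's inequality to $\nu(\phi_m)$. Since $D_m\le n$ and $|\M|\le n^d$, with probability at least $1-\cc n^{-4}$, for every $m\in\M$,
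\begin{align*}
|U(P_m)|+|U(L_m)|+|\widehat v-v|\frac{D_m}n&\le\frac{\cc A^2}n\left(\sqrt{D_m\lambda}+\lambda^2\right),\\
|\nu(\phi_m)|&\le\cc\left(A\|\phi_m\|_2\sqrt{\lambda/n}+A^2\lambda/n\right).
\end{align*}
We have $\|\phi_m\|_2^2\le2\overline\beta+2\|s-s_m\|_2^2$. By the inequality $2xy\le\theta x^2+y^2/\theta$, the left-hand sides of (\ref{dev_loss}) and (\ref{dev_crit}) are respectively at most
\begin{equation}\label{bounded_case}
\frac{\theta D_m}{\mathfrak mn}+\cc\frac{\log(n)^5}{\theta n}\quad\text{and}\quad\theta\left(\|s-s_m\|_2^2+\overline\beta+\frac{D_m}{\mathfrak mn}\right)+\cc\frac{\log(n)^5}{\theta n}.
\end{equation}

\noindent\textbf{Step 3.} In general, apply Step 2 to $Z'_i:=Z_i\mathbf 1_{|Z_i|\le A}$, and intersect the resulting event with $\{\max_i|Z_i|\le A\}$. Since $\mathbb P(|Z_1|>A)\le\mathfrak mn^{-5}$, this defines an event $\Omega_n$ of the required probability, on which the truncation changes neither the estimators nor the criterion. If $s'$ and $v'$ correspond to $Z'_1$, then
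\[
\|s-s'\|_2^2+|v-v'|\le\cc\,\E(Z_1^2\mathbf 1_{|Z_1|>A})\le\cc n^{-5/2}.
\]
So the truncation changes $\|s-s_m\|_2^2$, $\rho(m)$, $\Gamma(m)$ and $\overline\beta$ by at most $\cc/n$. As $v\ge1/\mathfrak m$, the bounds (\ref{bounded_case}) give (\ref{dev_loss}) and (\ref{dev_crit}). Finally, $\|\hs_{\hm}-s\|_2^2\le2n\widehat v+2\|s\|_2^2$, and Cauchy--Schwarz's inequality gives the bound on $\Omega_n^c$.\qed

\subsubsection{Proof of Lemma \ref{selected}}
By the triangle inequality,
\begin{equation}\label{triangle}
\big|\sqrt{\rho(m)}-\sqrt{\Gamma(m)}\big|\le\sqrt\beta,
\end{equation}
so $\rho\le2\Gamma+2\beta$. Since $\crit(\hm)\le\crit(m)$, Inequality (\ref{dev_crit}) gives
\[
(1-2\theta)\Gamma(\hm)\le(1+2\theta)\Gamma(m)+6\theta\beta+2r_n/\theta.
\]
Replacing $\theta$ by $\theta/12$ proves the first claim. For the second one, $\hs_{\hm}\in\mathcal S_{\hm}$, so $\|\hs_{\hm}-s\|_2\ge\|s_{\hm}-s\|_2\ge\|s_0-s\|_2-\|s_{\hm}-s_0\|_2$.\qed

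\subsection{Proofs of Propositions \ref{usual_bound} and \ref{five}}
The lower bound of Proposition \ref{usual_bound} follows from (\ref{dev_loss}), because $\rho(\hm)\ge O_n$ and $O_n\le\cc$. By (\ref{triangle}), each of $\rho(m)$ and $\Gamma(m)$ is at most $1+\theta$ times the other, plus $2\beta/\theta$. So, by Lemma \ref{selected} and (\ref{dev_loss}), on $\Omega_n$,
\[
\|\hs_{\hm}-s\|_2^2\le(1+\theta)^4O_n+\cc(\beta+r_n)/\theta.
\]
Taking $\theta=\vartheta/15$ gives the upper bound.

In Proposition \ref{five}, $v=2$ and $O_n\le\rho(5,1,\dots,1)=10/n$. By (\ref{stripes}), $\beta=16/(5N)$. For $m=(N,1,\dots,1)$ we have $s_m=s_0$, so $\Gamma(m)=2N/n\le2/N$. Since $Nr_n\le\sqrt n\,r_n\to0$, Lemma \ref{selected} shows that, on $\Omega_n$,
\[
N\|\hs_{\hm}-s\|_2^2\ge\big(\sqrt{16/5}-\sqrt2-o(1)\big)^2.
\]
The limit of the right-hand side is larger than $0.14$.\qed

\subsection{Proof of Theorem \ref{upper_bound}}
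Let $m^*$ be a minimizer of $\rho$ over $\M$, and set $E(m):=2\langle s_m-s_{m^*},Qs\rangle_2$. By (\ref{Gamma}),
\[
\rho(m)=O_n+\Gamma(m)-\Gamma(m^*)-E(m).
\]
So, by (\ref{dev_crit}), on $\Omega_n$ and for every $\theta\in]0,1]$,
\begin{equation}\label{basic}
\rho(\hm)\le O_n+|E(\hm)|+\theta\big(\rho(\hm)+O_n+2\overline\beta\big)+2r_n/\theta.
\end{equation}

\noindent\textbf{Step 1.} This step bounds $\overline\beta$ and $E(m)$. For every $m\in\M$, $|m|_\infty\le D_m\le n\rho(m)/v$, so
\begin{equation}\label{dimension}
\frac{M|m|_\infty}{N^2}\le\cc\Lambda_n\rho(m).
\end{equation}
By Proposition \ref{key}.(1),
\[
\|P_mQs\|_2\le\|s-s_{m^*}\|_2+\|P_mQ\|_{\rm op}\|Qs_{m^*}\|_2\le\sqrt{O_n}+\frac dN\sqrt{M|m^*|_\infty}\,\|s\|_2.
\]
Therefore,
\begin{equation}\label{beta_bar}
\overline\beta\le\cc(1+\Lambda_n)O_n.
\end{equation}
Now, apply Proposition \ref{key} with $g=s_m$, $g'=s_{m^*}$, $B=\mathfrak m$ and $\varphi=s-s_{m^*}$. We have
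\[
E(m)=2\langle u,Qg'\rangle_2+2\langle u,Q\varphi\rangle_2,\qquad\|u\|_2\le2\sqrt{\rho(m)},\qquad\|\varphi\|_2\le\sqrt{O_n}.
\]
Using Statement (2) and (\ref{dimension}) for the first term, and Cauchy--Schwarz's inequality for the second one,
\begin{equation}\label{E_crude}
|E(m)|\le\cc\sqrt{(1+\Lambda_n)O_n\rho(m)}.
\end{equation}
If $\Lambda_n\le1$, we may use Statement (3) with $\lambda=\Lambda_n$ for the second term. Since $\tau^2\le\cc\Lambda_n\rho(m)$ by (\ref{dimension}), we get
\begin{equation}\label{E_fine}
|E(m)|\le\cc\sqrt{\Lambda_n\log(e+1/\Lambda_n)}\,\rho(m).
\end{equation}

\noindent\textbf{Step 2.} By (\ref{basic}) with $\theta=1/2$, (\ref{beta_bar}) and (\ref{E_crude}), on $\Omega_n$,
\begin{equation}\label{rho_crude}
\rho(\hm)\le\cc(1+\Lambda_n)O_n+\cc r_n.
\end{equation}
If $\Lambda_n\le1$, inserting (\ref{beta_bar}), (\ref{E_fine}) and (\ref{rho_crude}) in the right-hand side of (\ref{basic}) gives
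\begin{equation}\label{rho_fine}
\rho(\hm)\le\left(1+\cc\theta+\cc\sqrt{\Lambda_n\log(e+1/\Lambda_n)}\right)O_n+\cc r_n/\theta.
\end{equation}
By Lemma \ref{deviations}, $R_n\le(1+\theta)\E(\rho(\hm)\mathbf 1_{\Omega_n})+\cc r_n/\theta$. We conclude by (\ref{rho_crude}) if $\Lambda_n>1$ and by (\ref{rho_fine}) otherwise, taking for $\theta$ a small constant multiple of $\vartheta$.\qed

\subsection{Proof of Theorem \ref{lower_bound}}
We construct a histogram with $3k$ bins whose fine details are hidden from the criterion by its large jumps. In this proof, the constants depend only on $d$, and functions of one variable are regarded as functions of $x_1$.

\medskip\noindent\textbf{Step 1.} Set $M':=\min(M,n/600)$. For $n$ large, there is an integer $k\in]M'/4,M'/3]$ which does not divide $N$. Otherwise, $N$ would be a multiple of $j\ge M'/12-1$ consecutive integers, hence of $\operatorname{lcm}(1,\dots,j)$, which is at least $2^j$ for $j\ge7$ (see Nair \cite{NAIR82}). This is impossible, because $M'\ge\log(n)^2$, while $\Lambda_nM\ge1$ implies $N\le n^{3/2}$. Note that $k\ge M/2400$ and $3k\le M\le N$.

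Let $g:=g_k$. On each of the $k$ bins, let $u$ be equal to $g$ on the first and last thirds, and to $-2g$ on the middle third. Then $u$ is a histogram with $3k$ bins, $\|u\|_2^2=2$ and $P_ku=P_{2k}u=0$. Moreover, $u$ and $g$ have the same jumps on $\G_k$. Since the functions $e_{N,x}$, $x\in\G_{3k}$, have disjoint supports, (\ref{stripes}) gives
\[
\kappa:=\langle u,Qg\rangle_2=\|Qg\|_2^2\in\left[\frac k{2N},\frac29\right].
\]
The function $t\mapsto2t^2-\kappa t-4(1+t^2)k/n$ is negative at $0$ and positive at $1/4$. Let $t\in]0,1/4[$ be a root, and consider
\[
s=b:=g+tu,\qquad V:=\frac{vk}n,\qquad G:=t\kappa.
\]
Then $\|b\|_\infty\le5/4$, $v=2+2t^2$, and
\[
2t^2=2V+G,\qquad3V\le\frac1{256},\qquad G\le\frac1{18}.
\]
The first equality implies $t\ge\max(\sqrt V,\kappa/2)$. So,
\begin{equation}\label{G}
G\ge\max\left(\kappa\sqrt V,\frac{\kappa^2}2\right),\quad\text{with}\quad\frac{\kappa^2}V\ge\frac{\Lambda_n}\cc\quad\text{and}\quad\kappa^2\ge\frac{\Lambda_nM}{\cc n}.
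\end{equation}

\noindent\textbf{Step 2.} If $m_1=3k$, then $s_m=s$ and $\rho(m)\ge3V$, with equality for $m=(3k,1,\dots,1)$. Let us show that
\begin{equation}\label{others}
\rho(m)\ge3V+G/100\quad\text{for every }m\in\M\text{ such that }m_1\ne3k.
\end{equation}
\begin{itemize}
\item If $m_1\in\{k,2k\}$, then $s_m=g$ and $\rho(m)\ge2t^2+V=3V+G$.
\item If $m_1\ge4k$, then $M>M'$. So $M'=n/600$, $V\ge1/1200$, and $\rho(m)\ge4V\ge3V+G/100$.
\item In the remaining case, $m_1<4k$ is not a multiple of $k$. If $m_1>k$, then $\|g-P_{m_1}g\|_2^2\ge1/8$ by (\ref{stripes}). If $m_1<k$, the same bound follows from (\ref{stripes}) applied to a multiple $L\in]k,2k[$ of $m_1$. Now, $s$ has the sign of $g$ and $|s|\ge1/2$. Consider one of the $m_1$ bins, and let $l$ be the smaller of the measures of $\{g=1\}$ and $\{g=-1\}$ in this bin. On this bin, the integral of $(s-s_m)^2$ is at least $l/4$, and that of $(g-P_{m_1}g)^2$ is at most $4l$. So $\rho(m)\ge1/128\ge3V+G/100$.
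\end{itemize}
In particular, $O_n=3V\ge M/(400n)$.

\medskip\noindent\textbf{Step 3.} Set $m^\circ:=(k,1,\dots,1)$. By (\ref{Gamma}),
\[
\Gamma(m^\circ)-\beta=3V+G-2t\kappa-2t^2\|Qu\|_2^2\le3V-G,
\]
whereas $\Gamma(m)-\beta=\rho(m)\ge3V$ when $m_1=3k$. By Proposition \ref{key}.(1), applied twice,
\[
\overline\beta\le\frac{dM}N\cdot\frac{3dk}N\|s\|_2^2\le\cc\kappa^2\le\cc G.
\]
So, by (\ref{dev_crit}), on $\Omega_n$ and for every $m$ such that $m_1=3k$,
\[
\crit(m)-\crit(m^\circ)\ge G-\cc\theta(V+G)-2r_n/\theta.
\]
Take $\theta:=\eta G/(V+G)$, where $\eta\in]0,1[$. By (\ref{G}), $V+G\le3G^2/\kappa^2$, so
\[
\theta(V+G)=\eta G\quad\text{and}\quad\frac{r_n}\theta\le\frac{3r_n}{\eta\kappa^2}G\le\frac\cc{\eta\cc_1}G.
\]
Choose $\eta$ small, and then $\cc_1$ large. On $\Omega_n$, we get $\hm_1\ne3k$ and, by (\ref{dev_loss}) and (\ref{others}),
\[
\|\hs_{\hm}-s\|_2^2\ge(1-\theta)(3V+G/100)-r_n/\theta\ge3V+G/200.
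\]
Since $\mathbb P(\Omega_n^c)\le\cc n^{-4}$ and $G\ge1/n$, it follows that $R_n\ge3V+G/400$ for $n$ large. By (\ref{G}), $G/V\ge(\sqrt{\Lambda_n}+\Lambda_n)/\cc$, and the theorem follows.\qed

\subsection{Proof of Theorem \ref{generic}}
We need two more lemmas. Let $\|x\|_{\mathbb Z}$ be the distance from $x$ to $\mathbb Z$. By (\ref{norm_e}), $\|e_{k,x}\|_2^2$ lies between $\|kx\|_{\mathbb Z}/(2k)$ and $\|kx\|_{\mathbb Z}/k$. Sums over $(q,j)$ range over $q\in I$ and $1\le j<p_q$, and $\underline m:=\min_{q\in I}m_q$.

\begin{lemma}\label{bias}
Under Assumption \ref{assumption_blocks}, if the knots are irrational, there exist $C>0$ and a bounded sequence $\eta_k\to0$, depending on $s$, such that for every $m\in(\mathbb N^*)^d$,
\begin{equation}\label{bias_expansion}
\Big\|s-s_m-\sum_{q,j}J_{q,j}\otimes e_{m_q,a_{q,j}}\Big\|_2\le\eta_{\underline m}\sum_{q,j}\|e_{m_q,a_{q,j}}\|_2+\frac C{\underline m}
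\end{equation}
and
\begin{equation}\label{bias_lower}
\max_{q,j}\frac{\|m_qa_{q,j}\|_{\mathbb Z}}{m_q}\le C\|s-s_m\|_2^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $s-s_m=\sum_{q\in I}\Pi_m^q(\mathrm{Id}-P^q_{m_q})s$, where $\Pi_m^q$ is the product of the $P^{q'}_{m_{q'}}$ for $q'\in I$, $q'<q$. The function $s-\sum_jJ_{q,j}\otimes H_{a_{q,j}}$ is Lipschitz in $x_q$, uniformly in the other variables. So the $q$-th term is $\sum_j(\Pi_m^qJ_{q,j})\otimes e_{m_q,a_{q,j}}$, up to $O(1/m_q)$ in $\mathbb L^2$. Since $\Pi_m^qJ_{q,j}\to J_{q,j}$ in $\mathbb L^2$ when $\underline m\to\infty$, this gives (\ref{bias_expansion}).

Fix $(q,j)$ and set $e:=e_{m_q,a_{q,j}}$. For $m_q$ at least equal to some $k_0$, the bin of $a_{q,j}$ contains no other knot $a_{q,j'}$. Since $e$ has mean zero on this bin, (\ref{norm_e}) gives, after increasing $k_0$ if necessary,
\[
\langle s-s_m,J_{q,j}\otimes e\rangle_2=\langle s,J_{q,j}\otimes e\rangle_2=w_{q,j}\|e\|_2^2+O(\|e\|_1/m_q)\ge w_{q,j}\|e\|_2^2/2.
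\]
So $\|s-s_m\|_2^2\ge w_{q,j}\|e\|_2^2/4$. If $m_q<k_0$, replacing $m_q$ by $k_0m_q$ does not increase the bias. As $a_{q,j}$ is irrational, the bias is then bounded below by a positive constant. This gives (\ref{bias_lower}).
\end{proof}

For $p\ge2$, $T\ge1$ and $\epsilon\in]0,1/4[$, a point $x\in[0,1]^{p-1}$ is called \emph{$(T,\epsilon)$-regular} if no integer $k\in[1,\epsilon T^{1-1/p}]$ satisfies $\max_j\|kx_j\|_{\mathbb Z}\le\epsilon T^{-1/p}$. By the union bound, the other points have Lebesgue measure at most $2^{p-1}\epsilon^p$. The next lemma is a classical transference argument, based on the same lattices as in \cite{MARKLOF}.

\begin{lemma}\label{transference}
Let $x$ be $(T,\epsilon)$-regular, and set $\mathfrak r:=p\epsilon^{1-p}$. For every $\omega\ge2\mathfrak r$ and every $y$ such that $|y-x|_\infty\le1/T$, there exist $k\in\mathbb N^*$ and $i\in\mathbb Z^{p-1}$ such that
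\[
\frac\omega2T^{1-1/p}\le k\le2\omega T^{1-1/p}\quad\text{and}\quad\left|\frac ik-y\right|_\infty\le\frac{4\mathfrak r}{\omega T}.
\]
\end{lemma}

\begin{proof}
The points $(t,\xi)=(T^{1/p-1}k,T^{1/p}(i-kx))$, $(k,i)\in\mathbb Z^p$, form a lattice of covolume $1$, with no nonzero point of sup-norm at most $\epsilon$. By Minkowski's second theorem (see \cite[Chapter VIII]{CASSELS59}), the product of its successive minima for the sup-norm is at most $1$. So it contains $p$ linearly independent vectors of norm at most $\epsilon^{1-p}$, and every point of $\mathbb R^p$ is within distance $\mathfrak r$ of the lattice. Set $z:=T(y-x)$ and choose $(t,\xi)$ within distance $\mathfrak r$ of $(\omega,\omega z)$. Then $\omega/2\le t\le2\omega$ and $|\xi-tz|_\infty\le2\mathfrak r$. It remains to note that $i/k-y=(\xi-tz)/(tT)$.
\end{proof}

Fix $\epsilon\in]0,1/4[$ and write $a_q:=(a_{q,j})_j$. Each bound below holds for irrational knots $a$ and every large $n$ such that $a$ avoids an exceptional set. This set depends on $n$, but its Lebesgue measure is $O(\epsilon)$ uniformly in $n$. By absolute continuity, its $\pi$-measure tends to $0$ with $\epsilon$, uniformly in $n$. So these bounds give bounds in $\pi$-probability, even though the constants $C,c>0$ and the terms $o(.)$ depend on $a$ and $\epsilon$.

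\medskip\noindent\textbf{Step 1.} Let us prove that $O_n\asymp_\pi1/T_n$.

On the one hand, set $\omega:=4\overline p\epsilon^{1-\overline p}$ and $T:=T_n/(2\omega)^2$, and assume that $a_q$ is $(T,\epsilon)$-regular for every $q\in I$. Let $m_q$ be the integer given by Lemma \ref{transference} with $x=y=a_q$, and set $m_q:=1$ for $q\notin I$. Then
\[
m_q\le M,\qquad\frac{\|m_qa_{q,j}\|_{\mathbb Z}}{m_q}\le\frac1T,\qquad\underline m\ge\sqrt T,\qquad\frac{D_m}n\le\frac{CT_n^{d-\chi}}n\le\frac C{T_n}.
\]
So $m\in\M$ for $n$ large, and $O_n\le\rho(m)\le C/T_n$ by (\ref{bias_expansion}).

On the other hand, set $T:=T_n/\epsilon^2$, and assume again that each $a_q$ is $(T,\epsilon)$-regular. Let $m\in\M$ be such that the right-hand side of (\ref{bias_lower}) is at most $1/T$. Then $\|m_qa_{q,j}\|_{\mathbb Z}\le m_q/T$, and regularity forces
\[
m_q>\epsilon T^{1-1/p_q}\ge T_n^{1-1/p_q}\quad\text{for every }q\in I.
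\]
Since $m_q\le M$, this excludes $T_n=M^{\overline p/(\overline p-1)}$. So $T_n^{d+1-\chi}=n$ and $D_m/n\ge1/T_n$. Thus every candidate has a squared bias or a variance term at least $c/T_n$, and $O_n\ge c/T_n$.

\medskip\noindent\textbf{Step 2.} By (\ref{bias_expansion}), $\beta\le C/N$. Since $d+1-\chi\ge3/2$, we have $T_n\le n^{2/3}$ and $r_nT_n\to0$. By Step 1 and Proposition \ref{usual_bound}, both $R_n/(T_n^{-1}+N^{-1})$ and $1/(T_nR_n)$ are bounded in $\pi$-probability, and $R_n/O_n\to1$ when $N/T_n\to\infty$. It remains to show that $1/(NR_n)$ is bounded in $\pi$-probability. This is already known if $N/T_n$ is bounded away from $0$. So, passing to subsequences, we may assume that $N/T_n\to0$.

\medskip\noindent\textbf{Step 3.} Choose $\omega_n\to\infty$ slowly enough that
\[
\omega_nN^{1-1/\overline p}=o(M)\quad\text{and}\quad\omega_n^dN^{d+1-\chi}=o(n).
\]
Let $y_{q,j}$ be the point of $N^{-1}\mathbb Z$ nearest to $a_{q,j}$, and set $z_{q,j}:=N|y_{q,j}-a_{q,j}|\le1/2$. Assume that each $a_q$ is $(N,\epsilon)$-regular, and that each $z_{q,j}$ belongs to $[\epsilon,1/2-\epsilon]$. Lemma \ref{transference}, with $T=N$ and $\omega=\omega_n$, provides integers $m_q$ ($q\in I$) and points $x_{q,j}\in\G_{m_q}$. With $m_q:=1$ for $q\notin I$,
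\[
|x_{q,j}-y_{q,j}|=o(1/N),\qquad m_q=o(M),\qquad1/\underline m=o(N^{-1/2}),\qquad D_m/n=o(1/N).
\]
In particular, $m\in\M$ for $n$ large.

Omit the indices $(q,j)$ on the points. We have $\|e_{m_q,a}\|_2^2\le|x-a|\le1/N$. Since $P_{m_q}H_x=H_x$, and since $P_{m_q}$ has norm $\sqrt{m_q}$ from $\mathbb L^1$ to $\mathbb L^2$,
\[
\|P_{m_q}H_a-H_y\|_2\le\sqrt{m_q}\,|a-x|+|x-y|^{1/2}=o(N^{-1/2}).
\]
As $P_NH_y=H_y$, it follows that $e_{m_q,a}-e_{N,a}=P_N(H_a-H_y)+o(N^{-1/2})$ in $\mathbb L^2$. By (\ref{bias_expansion}), applied to $m$ and to $(N,\dots,N)$, the following equalities hold up to $o(N^{-1/2})$ in $\mathbb L^2$:
\[
s-s_0=\sum_{q,j}J_{q,j}\otimes e_{N,a_{q,j}}\quad\text{and}\quad s_0-s_m=\sum_{q,j}J_{q,j}\otimes P_N(H_{a_{q,j}}-H_{y_{q,j}}).
\]
In each sum, the terms are bounded and supported by slabs of width $1/N$. For $n$ large, two distinct slabs intersect in a set of measure at most $N^{-2}$. Therefore,
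\[
N\beta=\sum_{q,j}w_{q,j}z_{q,j}(1-z_{q,j})+o(1)\quad\text{and}\quad N\Gamma(m)=\sum_{q,j}w_{q,j}z_{q,j}^2+o(1).
\]
Both sums are bounded, and their difference is at least $2\epsilon^2\sum_{q,j}w_{q,j}$. Since $Nr_n\to0$, Lemma \ref{selected} with $\theta=\sqrt{Nr_n}$ gives, on $\Omega_n$,
\[
\sqrt N\,\|\hs_{\hm}-s\|_2\ge\sqrt{N\beta}-\sqrt{N\Gamma(m)+o(1)}\ge c.
\]
So $R_n\ge c/N$ for $n$ large, which completes the proof.\qed

\end{document}
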